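\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\bs}[1]{{\boldsymbol #1}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{Adaptive confidence intervals of minimal expected width\\ for linear regression coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how short frequentist confidence intervals for the coefficients of a normal linear model can be, on average under a normal prior distribution of unknown variance. We give explicit adaptive intervals with exact $1-\alpha$ coverage. On average across coefficients, their prior expected width is within a factor $1+K\{1/p+1/(n-p)\}$ of the smallest that any exact procedure can achieve. The bound holds for every full-rank design and all values of the variances, and its order cannot be improved. This strengthens the asymptotic optimality theorem of Hoff and Yu, whose benchmark width is strictly larger when the regressors are correlated. We then show that exact coverage itself has a cost, and that the optimal width among all procedures with coverage at least $1-\alpha$ can also be attained adaptively, in the limit. Under the spectral condition of Hoff and Yu this is possible for any $n\ge p$. That includes saturated designs, for which every exact procedure has infinite expected width.
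\end{abstract}

\section{Introduction}

A confidence interval for a coefficient $\beta_j$ of the linear model $\bl y\sim N_n(\bl X\bs\beta,\sigma^2\bl I)$ is usually computed from the least-squares estimate $\hat\beta_j$ and the residual variance alone. When there are many coefficients, the remaining data indicate which values of $\beta_j$ are plausible, and this can be used to shorten the interval at no cost in coverage. We call a procedure $C_j$ \emph{valid} if
\begin{equation}\label{eq:valid}
\Pr(\beta_j\in C_j(\bl y)\mid\bs\beta,\sigma)\ge 1-\alpha\quad\text{for all }\bs\beta\in\mathbb R^p,\ \sigma>0 .
\end{equation}
Following \citet{hy}, we say that it has \emph{constant coverage} if equality always holds. Procedures are compared through their prior expected width $\E|C_j|$, where the expectation is over $\bl y$ and over $\bs\beta\sim N_p(\bl 0,\tau^2\bl I)$. Neither $\tau$ nor $\sigma$ is known. A procedure that minimizes such a Bayesian criterion subject to (\ref{eq:valid}) is known as FAB, for ``frequentist, assisted by Bayes.''

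\citet{hy} constructed an adaptive FAB interval with constant coverage. Their main theorem (Theorem 3 of the arXiv version) states that its prior expected width converges to that of the interval of \citet{pratt63}. It assumes that $p/n$ has a limit in $(0,1)$, that the spectrum of $\bl X^\top\bl X/n$ is bounded with a nondegenerate limit, that $(\tau^2,\sigma^2/n)$ is a fixed point of a known compact set, and that the standard error of $\hat\beta_j$ converges. The limiting width is optimal among procedures that observe only $\hat\beta_j$. In general it is not optimal among procedures that observe $\bl y$.

In this article we improve this theorem in two steps. First, we compete with all constant-coverage procedures, and we replace the limit by a finite-sample bound of optimal order that requires only that $\bl X$ have rank $p<n$. Second, we compete with all valid procedures. We show that with correlated regressors their optimal width is smaller still, and that it can be attained asymptotically without knowledge of $\tau$ or $\sigma$. Section 2 reviews Pratt's interval. Section 3 gives the construction and the optimality results, and Section 4 works out two examples. Section 5 discusses limitations, and proofs are in the appendix.

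Several earlier works are related. The closest is \citet{hoff22}, who built FAB $p$-values from the conditional distribution of a parameter given the data that are independent of its estimate; see also \citet{bh}. The interval of Section 3.1 inverts a test of this form. What is new there is the estimate of the prior variance and the bound on the width. The use of completeness to identify an optimal constant-coverage region is classical, and appears for FAB prediction in \citet{hoff23}. \citet{kg} used uncertain prior information about a given linear combination of the coefficients, and \citet{sj} obtained exact tests that gain power under sparsity. Empirical Bayes intervals such as those of \citet{akp} and \citet{xie} control coverage on average over the parameters, which is weaker than (\ref{eq:valid}). \citet{ls} showed that nonsimilar tests can beat similar ones, and \citet{emw} compute nearly optimal nonsimilar tests for a specified weight function. Valid intervals for saturated designs were given by \citet{kvw} and \citet{wv}. They rest on the fact that sums of squared effect estimates stochastically overstate the error variance, which we also use.

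Throughout, $0<\alpha<1/2$, and $K$ denotes a positive constant that may change from line to line. It depends only on $\alpha$ unless we say otherwise. Competing procedures may be randomized and need not be intervals, and $|C|$ is the Lebesgue measure of $C$.

\section{Review of FAB intervals}

Let $x\sim N(\theta,1)$ with prior distribution $\theta\sim N(\mu,v)$, $v>0$, and let $m_v$ be the marginal $N(\mu,1+v)$ density of $x$. Since $\E|C|=\int\Pr(b\in C)\,db$ \citep{pratt61}, an optimal procedure inverts the most powerful tests of $\theta=b$ against $m_v$. The likelihood ratio is
\begin{equation}\label{eq:lr}
\frac{m_v(x)}{\phi(x-b)}=\frac1{\sqrt{1+v}}\exp\Big\{\frac{v\,(x-b-c)^2}{2(1+v)}-\frac{vc^2}{2}\Big\},\qquad c=\frac{b-\mu}{v}.
\end{equation}
Define $r(c)$ by $\Phi(c+r)-\Phi(c-r)=1-\alpha$. By the Neyman--Pearson lemma, the optimal procedure includes $b$ when $|x-b-c|\le r(c)$. This is the interval of \citet{pratt63}, which \citet{yh} describe in terms of a spending function. We denote its prior expected width by $W(v)$.

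Write $z_*=z_{1-\alpha}$ for the $1-\alpha$ normal quantile, and let $\Upsilon(t)=\int_{-\infty}^t\Phi$. When $v=0$ the optimal tests are one-sided, and
\[
W(0)=\int\Phi(z_*-|b|)\,db=2\Upsilon(z_*)>2z_* .
\]
Consequently no procedure with coverage at least $1-\alpha$ has expected width below $W(0)$ at any $\theta$. Using the $v=0$ interval at small $v$ shows that $W(v)\to W(0)$ as $v\to0$.

The function $r$ is even, and implicit differentiation gives $r'(c)=\tanh(c\,r(c))$. Hence $g(c)=r(c)-c$ decreases from $\infty$ to $z_*$, with $g(0)=z_{1-\alpha/2}$ and
\begin{equation}\label{eq:g}
|g'|\le2,\qquad |g'(c)|\le 2e^{-2c^2}\ \ (c\ge0),\qquad 2|c|\le g(c)\le g(0)+2|c|\ \ (c\le0).
\end{equation}

Now let $x\sim N(\theta,\sigma^2)$, and let $\hat\sigma$ be independent of $x$ with $q\hat\sigma^2/\sigma^2\sim\chi^2_q$. As in the $t$-calibration of \citet{hoff22}, let $r_q(c)$ be the $1-\alpha$ quantile of $|t_q-c|$, and put $g_q(c)=r_q(c)-c$. Given $\tilde\mu$ and positive $\tilde v,\tilde\sigma$, define
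\begin{equation}\label{eq:int}
C=\big\{b:\ x-\hat\sigma g_q(-c(b))\le b\le x+\hat\sigma g_q(c(b))\big\},\qquad c(b)=\frac{b-\tilde\mu}{\tilde\sigma\tilde v}.
\end{equation}
Since $r_q$ is 1-Lipschitz and exceeds $|c|$, the function $g_q$ is positive and nonincreasing. So $C$ is an interval containing $x$. It covers $\theta$ if and only if $|(x-\theta)/\hat\sigma-c(\theta)|\le r_q(c(\theta))$. Its coverage is therefore exactly $1-\alpha$ whenever $(\tilde\mu,\tilde v,\tilde\sigma)$ is independent of $(x,\hat\sigma)$.

\section{Optimal intervals for regression parameters}

Let $\bl X$ have rank $p$, and put $\nu=n-p$ and $\gamma=\tau^2/\sigma^2$. Write $\bl X^\top\bl X=\bl V\diag(\lambda_1,\dots,\lambda_p)\bl V^\top$, with $\bl V$ orthogonal and $\lambda_1\ge\dots\ge\lambda_p$. Let $\bl X_j$ be the $j$th column of $\bl X$, and $w_j^2$ the $j$th diagonal entry of $(\bl X^\top\bl X)^{-1}$.

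\subsection{Conditional FAB intervals}

Fix $j$. We work with $\theta=\beta_j/w_j$ and $x=\hat\beta_j/w_j=\bl a^\top\bl y$, where $\bl a$ is a unit vector orthogonal to all columns of $\bl X$ but the $j$th. Let $\bl G$ be an orthonormal basis for the span of those columns, chosen so that $\bl G^\top\bl X\bl X^\top\bl G=\diag(d_1,\dots,d_{p-1})$ with $d_1\ge\dots\ge d_{p-1}$. Put $\bl z=\bl G^\top\bl y$, and let $e_1,\dots,e_\nu$ be orthonormal coordinates of the residual vector. For each $(\bs\beta,\sigma)$, the statistics $x$, $\bl z$ and $\bl e$ are independent.

Once $\bs\beta$ is integrated out, $x$ and $\bl z$ are in general dependent. Define
\[
B_\gamma=\bl a^\top(\bl I+\gamma\bl X\bl X^\top)^{-1}\bl a,\quad
T_\gamma=\bl a^\top(\bl I+\gamma\bl X\bl X^\top)^{-1}\bl y,\quad
\mu_\gamma=x-\frac{T_\gamma}{B_\gamma},\quad v_\gamma=\frac1{B_\gamma}-1 .
\]
Here $w_jT_\gamma$ is the difference between the least-squares and ridge estimates of $\beta_j$, and $\mu_\gamma$ is a function of $\bl z$ alone. The marginal distribution $\bl y\sim N_n(\bl 0,\sigma^2(\bl I+\gamma\bl X\bl X^\top))$ gives
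\begin{equation}\label{eq:cond}
x\mid\bl z,\bl e\ \sim\ N\big(\mu_\gamma,\sigma^2(1+v_\gamma)\big).
\end{equation}

The benchmark of Hoff and Yu uses only the marginal distribution of $x$. Its width is
\[
R_j^{\rm M}=\sigma w_jW(\gamma/w_j^2).
\]
Our first benchmark is $R_j^{=}$, the smallest value of $\E|C_j|$ among procedures that may depend on $(\tau,\sigma)$ and have coverage exactly $1-\alpha$ for every $\bs\beta$ at that $\sigma$. It is a lower bound for every constant-coverage procedure, and $R_j^=\le R_j^{\rm M}$.

\begin{prop}\label{prop:oracle}
$R_j^{=}=\sigma w_jW(v_\gamma)$.
\end{prop}

The argument is standard. A test with constant size has that same size conditionally on any statistic that is complete and sufficient under the null hypothesis \citep[Section 4.3]{lr}. When $\theta=b$ and $\sigma$ is known, $\bl z$ is such a statistic, and $\bl e$ acts only as a randomization. The argument of Section 2 therefore applies given $\bl z$, with (\ref{eq:cond}) as the marginal distribution.

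To approach $R_j^=$ we need an estimate of $\gamma$ that behaves well for every spectrum. Let
\[
\nu_1=\lfloor\nu/2\rfloor,\qquad q=\nu-\nu_1,\qquad m=\nu_1/(\nu_1+p).
\]
If $m(p-1)\le100$ we take $\tilde C_j$ to be the usual $t$-interval. Otherwise we proceed as follows.
\begin{itemize}
\item Let $\tilde\sigma^2$ be the mean square of $e_1,\dots,e_{\nu_1}$, and $\hat\sigma^2$ that of the other $q$ residual coordinates.
\item With $h(t)=t/(1+t)$, define $\gamma_0$ by $m\sum_{i=2}^ph(\gamma_0\lambda_i)^2=100$. Define $\gamma_0<\gamma_1<\cdots$ by $D(\gamma_k,\gamma_{k+1})=1$, where
\[
D(\gamma,\gamma')^2=m\sum_{i=2}^p\log^2\frac{1+\gamma'\lambda_i}{1+\gamma\lambda_i}.
\]
\item Let $Y_i=\log z_i^2-\nu_1^{-1}\sum_{l\le\nu_1}\log e_l^2$, and let $\tilde\gamma$ minimize $\sum_i\{Y_i-\log(1+\gamma_kd_i)\}^2$ over the grid points $\gamma_k$.
\item Let $\tilde C_j$ be $w_j$ times the interval (\ref{eq:int}), with $\tilde\mu=\mu_{\tilde\gamma}$ and $\tilde v=v_{\tilde\gamma}$.
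\end{itemize}
For each $(\bs\beta,\sigma)$, the triple $(\tilde\mu,\tilde v,\tilde\sigma)$ is independent of $(x,\hat\sigma)$. So $\tilde C_j$ is an interval with constant coverage.

\subsection{Finite-sample optimality}

The width of $\tilde C_j$ is controlled by two lemmas. The first shows that the cost of using a wrong prior distribution is quadratic in the error, uniformly in the prior variance.

\begin{lem}\label{lem:width}
Let $x\sim N(\mu,1+v)$ with $v>0$, and let $C$ be the interval (\ref{eq:int}) computed from fixed numbers $\tilde\mu,\tilde v,\tilde\sigma,\hat\sigma$. Put
\[
\mathcal D=(1+v)\,\E\Big(\frac{x-\tilde\mu}{1+\tilde v}-\frac{x-\mu}{1+v}\Big)^2,\qquad
\mathcal Z=\mathcal D+(\hat\sigma-1)^2+(\tilde\sigma-1)^2+(\hat\sigma/\tilde\sigma-1)^2 .
\]
Then $\E|C|\le W(v)+A(v)(\hat\sigma-1)+K(\mathcal Z+\hat\sigma/q)$, for a function $A$ with $|A|\le K$.
\end{lem}

The second bounds $\mathcal D$ in the regression model. The parameter $\gamma$ need not be estimable. The point is that the total sensitivity of the $p$ intervals to $\gamma$ is bounded by a multiple of the Fisher information for $\gamma$, whatever the design.

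\begin{lem}\label{lem:est}
Suppose $m(p-1)>100$. For each $\gamma$ there are weights $\ell_1,\dots,\ell_p$, with $\sum_j\ell_j=1$ and $0\le\ell_j\le\lambda_1^2/\sum_i\lambda_i^2$, such that for the $j$th coefficient
\[
\E(T_{\tilde\gamma}-T_\gamma)^2\le K\sigma^2B_\gamma\,\ell_j/m .
\]
\end{lem}

Together they yield our first main result.

\begin{thm}\label{thm:upper}
For every design of rank $p<n$, the intervals $\tilde C_1,\dots,\tilde C_p$ have constant coverage. For all $\tau\ge0$ and $\sigma>0$ they satisfy
\[
\frac1p\sum_{j=1}^p\frac{\E|\tilde C_j|}{R_j^=}\le1+K\Big(\frac1p+\frac1{n-p}\Big)
\qquad\text{and}\qquad
\max_j\frac{\E|\tilde C_j|}{R_j^=}\le1+K\,\frac{n}{n-p}\,\frac{\lambda_1^2}{\sum_i\lambda_i^2}.
\]
\end{thm}

Under the assumptions of Hoff and Yu the second bound is $1+O(1/n)$, so that $\E|\tilde C_j|\le\{1+O(1/n)\}R_j^=\le\{1+O(1/n)\}R_j^{\rm M}$ for every $j$. The first bound needs none of their assumptions. If $n\ge2p$, for example, the relative excess widths of all $p$ intervals add up to at most a constant. The next result shows that this bound has the best possible order. Its first part is an application of the classical theory of similar tests.

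\begin{thm}\label{thm:lower}
Let $C_1,\dots,C_p$ have constant coverage.
\begin{enumerate}
\item For every design and every $(\bs\beta,\sigma)$, the expected width of $C_j$ is infinite if $\nu=0$. If $\nu\ge1$, it is at least $2\sigma w_j\,\E\,\Upsilon\big(t_{\nu,1-\alpha}\sqrt{\chi^2_\nu/\nu}\big)$.
\item If $\nu\ge1$ and $\bl X^\top\bl X=\bl I$, then
\[
\sup_{\tau,\sigma}\ \frac1p\sum_{j=1}^p\frac{\E|C_j|}{R_j^=}\ge1+\frac1K\Big(\frac1p+\frac1{n-p}\Big).
\]
\end{enumerate}
\end{thm}

\subsection{Optimality among all valid procedures}

We now allow the coverage to exceed $1-\alpha$, which gives two more benchmarks.
\begin{itemize}
\item $R_j^{\ge}$ is the infimum of $\E|C_j|$ over all valid procedures, taken separately for each $(\tau,\sigma)$.
\item $R_j^0$ is the same infimum when (\ref{eq:valid}) is required only at the true $\sigma$.
\end{itemize}
Thus $R_j^0\le\min(R_j^=,R_j^\ge)$. For a single normal mean with known variance, nothing is gained by overcovering. In regression this remains true only under orthogonality.

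\begin{thm}\label{thm:gap}
Let $\tau>0$. If $\bl X_j$ is orthogonal to the other columns, then $R_j^0=R_j^==R_j^{\rm M}$. Otherwise
\[
R_j^0<R_j^=<R_j^{\rm M},
\]
even if the infimum $R_j^0$ is restricted to interval procedures. For fixed $(\tau,\sigma)$, both gaps stay bounded away from zero along any sequence of designs for which $\lambda_1$ is bounded, $w_j$ has a limit in $(0,\infty)$, and the variance inflation factor $w_j^2\|\bl X_j\|^2$ is bounded away from one.
\end{thm}

So no constant-coverage procedure can be optimal among valid ones in general. Our second main result is that the optimum can nevertheless be attained adaptively. After $\bl y$ and $\bl X$ are divided by $\sqrt n$, the spectral assumption of Hoff and Yu reads as follows.
\begin{enumerate}
\item[S.] As $p\to\infty$, the eigenvalues of $\bl X^\top\bl X$ stay bounded and their empirical distribution converges weakly to a nondegenerate limit.
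\end{enumerate}

\begin{thm}\label{thm:valid}
Consider a sequence of full-rank designs with $n\ge p$ and $p\to\infty$.
\begin{enumerate}
\item If $n-p\to\infty$, there are valid procedures $C_1^*,\dots,C_p^*$ such that
\[
\sup_{\tau\ge0,\ \sigma>0}\ \frac1p\sum_{j=1}^p\frac{\E|C_j^*|}{R_j^0}\to1 .
\]
\item If S holds and $\Theta\subset[0,\infty)\times(0,\infty)$ is compact, there are valid procedures such that
\[
\sup_{(\tau^2,\sigma^2)\in\Theta}\ \max_j\frac{\E|C_j^*|}{R_j^{\ge}}\to1 .
\]
If also $n-p\to\infty$, then $R_j^\ge$ may be replaced by $R_j^0$.
\end{enumerate}
If the infima defining the benchmarks are restricted to interval procedures, then the $C_j^*$ may be taken to be intervals.
\end{thm}

The second part contains the setting of Hoff and Yu. It drops their conditions on $p/n$ and on the standard error, and its benchmark cannot be beaten by any valid procedure.

\section{Examples}

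In both examples $\alpha=0.05$, so that $W(0)\approx3.33$. From (\ref{eq:psi}) below, $W(v)\to2z_{0.975}\approx3.92$ as $v\to\infty$.

\subsection{A nearly collinear design}

Let $n=2p$, $\bl X^\top\bl X=\bl I-(1-p^{-2})\bl 1\bl 1^\top/p$ and $\gamma=p^{3/2}$. Then $w_j^2=p+1-1/p$, and so $\gamma/w_j^2\to\infty$. The benchmark $R_j^{\rm M}$ is therefore asymptotically no shorter than the usual $z$-interval. However, $B_\gamma\ge(p/w_j^2)/(1+p^{-1/2})\to1$, and so $v_\gamma\to0$. By Theorem \ref{thm:upper}, $\E|\tilde C_j|/(\sigma w_j)\to W(0)$. In the limit, $R_j^{\rm M}$ exceeds the width of $\tilde C_j$ by about 18\%.

\subsection{Gaussian designs}

Let $\bl X$ have independent $N(0,1/n)$ entries, and fix $\tau,\sigma>0$. If $p/n\to c\in(0,1]$, then S holds almost surely \citep{mp,geman}. When $c<1$, both $w_j^2$ and the variance inflation factor tend to $1/(1-c)$. By Theorems \ref{thm:upper}, \ref{thm:gap} and \ref{thm:valid}, $\tilde C_j$ is asymptotically strictly shorter than the interval of Hoff and Yu, and $C_j^*$ is strictly shorter again.

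The cost of constant coverage is large when $n-p$ stays fixed. Let $S^2$ be the mean square of the coordinates of $\bl y$ along the $L=\lfloor\sqrt n\rfloor$ eigenvectors of $\bl X\bl X^\top$ with the smallest eigenvalues. For every $\bs\beta$, $S^2$ is stochastically at least $\sigma^2\chi^2_L/L$. So an interval of the form $\hat\beta_j\pm\{z_{0.975}+o(1)\}w_jS$ is valid. The limiting spectrum reaches zero, so $\E S^2\to\sigma^2$, and Theorem \ref{thm:valid} gives $\E|C_j^*|\le\{3.92+o(1)\}\sigma w_j$. In contrast, by Theorem \ref{thm:lower} every constant-coverage procedure has expected width above $10\,\sigma w_j$ when $n=p+1$, and infinite expected width when $n=p$.

\section{Discussion}

Under a normal prior distribution of unknown variance, the optimal constant-coverage width can be approached at the rate $1/p+1/(n-p)$, uniformly over all designs. The optimal width among valid procedures is in general smaller, and it can also be attained asymptotically. The coverage guarantees hold for every fixed $\bs\beta$. The prior distribution enters only in the statements about width.

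These results have limitations. The constants in Theorem \ref{thm:upper}, including the threshold 100, were chosen for ease of proof, and we have not studied the intervals numerically. Theorem \ref{thm:valid} is an existence result without a rate. Its procedures are randomized and are defined through constrained optimization problems. Finally, Theorem \ref{thm:gap} does not quantify the gap between $R_j^0$ and $R_j^=$, which may be small. If so, the explicit interval $\tilde C_j$ gives up little when $p$ and $n-p$ are both large.

\appendix
\section*{Proofs}

We use two elementary facts repeatedly. First, if two distributions have independent centered normal coordinates with variances $s_i$ and $s_i'$, then their total variation distance satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}\le\tfrac12\Big\{\sum_i\log^2(s_i/s_i')\Big\}^{1/2}.
\end{equation}
This follows from their Hellinger affinity, $\prod_i\cosh\{\frac12\log(s_i/s_i')\}^{-1/2}$. Second, the coordinates of $\bl a$ along the left singular vectors of $\bl X$ satisfy $a_i^2=V_{ji}^2/(w_j^2\lambda_i)$. If $f_i$ is nonincreasing in $i$ and $k_i>0$ is nondecreasing, then Chebyshev's association inequality for the probabilities $V_{ji}^2$ gives
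\begin{equation}\label{eq:cheb}
\frac{\sum_ia_i^2k_if_i}{\sum_ia_i^2k_i}\le\sum_iV_{ji}^2f_i .
\end{equation}

\subsection*{Proof of Lemma \ref{lem:width}}

We first show that $r_q\le r+K/q$. The $t_q$ distribution function is uniformly within $K/q$ of $\Phi$. One of the points $c\pm r(c)$ lies in $[-g(0),g(0)]$, so increasing $r$ by $\epsilon\le1$ adds normal probability at least $\epsilon\,\phi(g(0)+1)$. This proves the claim for large $q$. For the remaining $q$, use $r_q(c)\le|c|+t_{1,1-\alpha/2}$ and $r(c)\ge|c|$. Since $g$ is decreasing, it follows that $C$ extends at most $K\hat\sigma/q$ beyond either end of the interval obtained with $g$ in place of $g_q$. It remains to bound the expected width $\Psi$ of that interval.

Put $s^2=1+v$, $\kappa=\tilde\sigma\tilde v$, $M=(\mu-\tilde\mu)/s$ and $N=(\kappa-v)/s^2$. The upper endpoint is $x+\hat\sigma g(c^*)$, where $c^*$ solves
\begin{equation}\label{eq:cstar}
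\kappa c^*-\hat\sigma g(c^*)=x-\tilde\mu .
\end{equation}
The left side is increasing in $c^*$, and $g(c^*)=z_*+\int_{c^*}^\infty|g'|$. The lower endpoint is treated symmetrically. Hence
\begin{equation}\label{eq:psi}
\Psi=2\hat\sigma z_*+\hat\sigma\sum_{\pm}\int|g'(c)|\,\Phi(\xi_\pm(c))\,dc,\qquad
\xi_\pm(c)=\frac{\kappa c-\hat\sigma g(c)}{s}\pm M .
\end{equation}

Regard $\Psi$ as a function of $(\hat\sigma,M,N)$ on the convex set
\[
\mathcal B=\{|\hat\sigma-1|\le1/2,\ |M|\le1,\ |N|\le1/4,\ \kappa>0\}.
\]
On this set $1+\kappa\ge3s^2/4$. Each $\xi_\pm(c)$ is affine in the three variables, with gradient of norm at most $K(1+s|c|)$. By (\ref{eq:g}) we have three cases:
\begin{itemize}
\item if $c\le0$, then $\xi_\pm\le1-3s|c|/4$;
\item if $c>0$ and $s\ge2$, then $\kappa\ge s^2/2$ and $\xi_\pm\ge sc/2-K$;
\item if $c>0$ and $s<2$, then $|g'(c)|\le2e^{-2c^2}$.
\end{itemize}
In each case $|g'(c)|\{\phi(\xi_\pm)+|\phi'(\xi_\pm)|\}\le Ke^{-s|c|}$. The first case and $\int_0^\infty|g'|<\infty$ also show that the integrals in (\ref{eq:psi}) are at most $K$. We may therefore differentiate under the integral, and the first and second derivatives of $\Psi$ are bounded by $K$ on $\mathcal B$, uniformly in $v$.

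When $\hat\sigma=1$, every choice of $(M,N)$ gives exact coverage in the model $x\sim N(\theta,1)$, and $M=N=0$ gives Pratt's interval. So at $(1,0,0)$ we have $\Psi=W(v)$ and $\partial_M\Psi=\partial_N\Psi=0$. Let $A(v)$ be the derivative in $\hat\sigma$ at this point. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
\Psi\le W(v)+A(v)(\hat\sigma-1)+K\{(\hat\sigma-1)^2+M^2+N^2\}\quad\text{on }\mathcal B .
\end{equation}
With $\omega=(1+v)/(1+\tilde v)$, direct calculation gives
\[
\mathcal D=(\omega-1)^2+\omega^2M^2,\qquad |N|\le(|\tilde\sigma-1|+|\omega-1|)/\omega .
\]
If $\mathcal Z\le1/100$, then $(\hat\sigma,M,N)\in\mathcal B$ and $M^2+N^2\le K\mathcal Z$. The lemma then follows from (\ref{eq:taylor}).

Suppose instead that $\mathcal Z>1/100$. If $c^*<0$, then (\ref{eq:cstar}) and (\ref{eq:g}) give $|x-\tilde\mu|\ge(\kappa+\hat\sigma)|c^*|$. So in all cases
\[
\hat\sigma g(c^*)\le\hat\sigma g(0)+\frac{2\hat\sigma|x-\tilde\mu|}{\kappa+\hat\sigma}
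\le\hat\sigma g(0)+2\Big(1+\frac{\hat\sigma}{\tilde\sigma}\Big)\frac{|x-\tilde\mu|}{1+\tilde v}.
\]
Since $\E|x-\tilde\mu|/(1+\tilde v)\le\omega(1+|M|)\le1+2\sqrt{\mathcal D}$, we obtain $\Psi\le K(1+\mathcal Z)\le K\mathcal Z$. Also $|A(v)(\hat\sigma-1)|\le K\sqrt{\mathcal Z}\le K\mathcal Z$, and the lemma follows. \qed

\subsection*{Proof of Lemma \ref{lem:est}}

Take $\sigma=1$. For $\gamma',\gamma''\ge\gamma_0$, let $L=|\log(\gamma'/\gamma'')|$. The derivative of $\log(1+t\lambda)$ with respect to $\log t$ is $h(t\lambda)$. So $|\log\{(1+\gamma'\lambda)/(1+\gamma''\lambda)\}|$ is nondecreasing in $\lambda$ and lies between $h(\gamma_0\lambda)L$ and $L$. In particular
\begin{equation}\label{eq:DL}
10L\le D(\gamma',\gamma'')\le\sqrt p\,L ,
\end{equation}
and the grid is well defined and unbounded.

For each $k$, let $\gamma_{k'}$ be the smallest grid point $\ge\gamma$ if $\gamma_k\ge\gamma$, and the largest grid point $<\gamma$ otherwise. Put $D_k=D(\gamma_{k'},\gamma_k)$. The function $D$ is a metric, and $D^2$ is superadditive over adjacent intervals. Hence $D_k^2\ge|k-k'|$ and
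\begin{equation}\label{eq:sum}
\sum_ke^{-D_k/10}\le K .
\end{equation}

We first bound $\Pr(\tilde\gamma=\gamma_k)$ for $k\ne k'$. Marginally the $z_i$ are independent $N(0,1+\gamma d_i)$ variables. So $Y_i=\log(1+\gamma d_i)+\varepsilon_i-\bar\varepsilon$, where the $\varepsilon_i$ are independent centered $\log\chi^2_1$ variables and $\bar\varepsilon$ is the average of $\nu_1$ further independent copies. Their cumulant generating function has second derivative $\sum_{l\ge0}(l+\frac12+t)^{-2}$. It is therefore at most $9t^2$ for $|t|\le1/4$.

Let $\Delta_i=\log\{(1+\gamma_kd_i)/(1+\gamma_{k'}d_i)\}$ and $L=|\log(\gamma_k/\gamma_{k'})|$. If $\tilde\gamma=\gamma_k$, then the criterion is no larger at $\gamma_k$ than at $\gamma_{k'}$. Because $\gamma_{k'}$ lies between $\gamma$ and $\gamma_k$, this implies $\sum_i(\varepsilon_i-\bar\varepsilon)\Delta_i\ge\|\Delta\|^2/2$. Apply Chernoff's bound with $t=m\min\{1/36,1/(4L)\}$. This value is admissible since $|\Delta_i|\le L$ and $mp\le\nu_1$. Using $1+p/\nu_1=1/m$, we get
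\[
\Pr(\tilde\gamma=\gamma_k)\le\exp\{-t\|\Delta\|^2/2+9t^2\|\Delta\|^2/m\}\le\exp\{-t\|\Delta\|^2/4\}.
\]
Cauchy's interlacing theorem gives $d_i\ge\lambda_{i+1}$, and so $m\|\Delta\|^2\ge D_k^2$. With (\ref{eq:DL}),
\begin{equation}\label{eq:tail}
\Pr(\tilde\gamma=\gamma_k)^{1/2}\le\exp\{-\min(D_k^2/288,\ 5D_k/16)\}.
\end{equation}
This holds trivially for $k=k'$.

Next we bound the error at a fixed grid point. Let
\[
f_i=\Big(\frac{1+\gamma\lambda_i}{1+\gamma_k\lambda_i}-1\Big)^2=\Big(\frac{\gamma}{\gamma_k}-1\Big)^2h(\gamma_k\lambda_i)^2,\qquad
\ell_{jk}=\frac{\sum_iV_{ji}^2h(\gamma_k\lambda_i)^2}{\sum_ih(\gamma_k\lambda_i)^2}.
\]
Then $\sum_j\ell_{jk}=1$. Also $\ell_{jk}\le\lambda_1^2/\sum_i\lambda_i^2$, because $h(t)/t$ is decreasing. The variable $T_{\gamma_k}-T_\gamma$ is centered normal, and by (\ref{eq:cheb}),
\begin{equation}\label{eq:cost}
\frac{\E(T_{\gamma_k}-T_\gamma)^2}{B_\gamma}=\frac{\sum_ia_i^2f_i/(1+\gamma\lambda_i)}{\sum_ia_i^2/(1+\gamma\lambda_i)}\le\sum_iV_{ji}^2f_i=\ell_{jk}\sum_if_i .
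\end{equation}
We claim that
\begin{equation}\label{eq:f}
m\sum_if_i\le K(1+D_k^2)e^{D_k/5}.
\end{equation}
If $\gamma\ge\gamma_0$, put $D=D(\gamma,\gamma_k)\le D_k+1$ and $L=|\log(\gamma/\gamma_k)|\le D/10$. Since $|e^t-1|\le|t|e^{|t|}$, we have $m\sum_if_i\le e^{2L}(D^2+L^2)$, where $L^2$ accounts for the term $i=1$. If $\gamma<\gamma_0$, then
\[
\sqrt{f_i}\le h(\gamma_k\lambda_i)\le h(\gamma_0\lambda_i)+\log\frac{1+\gamma_k\lambda_i}{1+\gamma_0\lambda_i},
\]
and so $m\sum_if_i\le202+4D_k^2$. This proves (\ref{eq:f}).

The Cauchy--Schwarz inequality and (\ref{eq:tail})--(\ref{eq:f}) now give
\[
\E(T_{\tilde\gamma}-T_\gamma)^2\le\sqrt3\sum_k\Pr(\tilde\gamma=\gamma_k)^{1/2}\,\E(T_{\gamma_k}-T_\gamma)^2\le\frac{KB_\gamma}m\sum_k\ell_{jk}e^{-D_k/10},
\]
because $5/16-1/5>1/10$. The $D_k$ do not depend on $j$. Let $\ell_j$ be the average of the $\ell_{jk}$ with weights proportional to $e^{-D_k/10}$, and apply (\ref{eq:sum}). \qed

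\subsection*{Proof of Theorem \ref{thm:upper}}

Coverage was shown in Section 3.1. By scale equivariance we may take $\sigma=1$. Note that $R_j^=\ge2z_*w_j$, and that for $\nu\ge2$,
\begin{equation}\label{eq:m}
\frac1{3mp}\le\frac1p+\frac1\nu=\frac{n}{\nu p}\le\frac n\nu\,\frac{\lambda_1^2}{\sum_i\lambda_i^2}.
\end{equation}
The last inequality also holds for $\nu=1$. If $m(p-1)\le100$, then $1/p+1/\nu\ge1/303$. Both bounds then hold because the $t$-interval has expected width at most $Kw_j$.

Otherwise $\nu_1>100$. Let $\gamma>0$, and apply Lemma \ref{lem:width} given $(\bl z,\bl e)$, using (\ref{eq:cond}). Since $T_{\gamma'}=(x-\mu_{\gamma'})/(1+v_{\gamma'})$ for every $\gamma'$, we have $\E\mathcal D=\E(T_{\tilde\gamma}-T_\gamma)^2/B_\gamma$. The other three terms of $\mathcal Z$ have means at most $K/\nu$, by $|t-1|\le|t^2-1|$ and the moments of the $\chi^2$ and $F$ distributions. Also $\E(\hat\sigma-1)=-\E(\hat\sigma-1)^2/2$. Lemma \ref{lem:est} and Proposition \ref{prop:oracle} therefore give
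\[
\E|\tilde C_j|/R_j^=\le1+K(\ell_j/m+1/\nu).
\]
Both bounds follow from (\ref{eq:m}). They extend to $\gamma=0$ by Fatou's lemma and the continuity of $W$ at zero. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

Take $\sigma=1$. Under $\theta=b$ with the variance unknown, the statistic $(\bl z,(x-b)^2+\|\bl e\|^2)$ is complete and sufficient. So $b$ is accepted with conditional probability $1-\alpha$ given this statistic. If $\nu=0$, only the sign of $x-b$ remains random, and its two values are equally likely. The acceptance probability is then at least $1-2\alpha$ for almost every $\bl y$, and integration over $b$ gives an infinite expected width.

If $\nu\ge1$, the conditional likelihood ratio is monotone in $x$, so the most powerful conditional test is a one-sided $t$-test. Hence $b$ is accepted with probability at least $\E\,\Phi(U-|b-\theta|)$, where $U=t_{\nu,1-\alpha}\sqrt{\chi^2_\nu/\nu}$. Integration over $b$ proves the first part.

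For the second part we prove the two terms separately. The variable $\Phi(U)$ has mean $\Phi(z_*)$. For $t\ge0$, the second derivative of $\Upsilon\circ\Phi^{-1}$ at $\Phi(t)$ is $\{1+t\Phi(t)/\phi(t)\}/\phi(t)\ge2$. Thus $\E\Upsilon(U)\ge\Upsilon(z_*)+\Var\,\Phi(U)$. This variance is positive for each $\nu$, and $\liminf\nu\Var\,\Phi(U)>0$ by the delta method and Fatou's lemma. So the relative excess width at $\tau=0$ is at least $1/(K\nu)$.

Now let $\bl X^\top\bl X=\bl I$ and $\tau^2=v$. Marginally $x\sim N(0,1+v)$ and $\bl z\sim N(\bl 0,(1+v)\bl I)$ are independent. Let $\chi(b,x,\bl z)$ be the probability that $b\in C_j$ given $(x,\bl z)$. Let $\chi_v(b,x)$ be the acceptance indicator of Pratt's interval, and $k_v(b)$ the value of (\ref{eq:lr}) at the ends of its acceptance region. Both procedures have exact coverage, so
\begin{equation}\label{eq:excess}
\E|C_j|-W(v)=\E\iint|\chi-\chi_v|\;|m_v(x)-k_v(b)\phi(x-b)|\,dx\,db .
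\end{equation}
Take $v_1=1$, $v_2=1+p^{-1/2}$ and $b\in[1,2]$. The upper end of the acceptance region is $b+b/v+r(b/v)$, and its derivative in $v$ is at most $-1/4$. The two upper ends are therefore at least $p^{-1/2}/4$ apart.

On the middle third of the gap between them, $\chi_{v_1}=1$ and $\chi_{v_2}=0$. By (\ref{eq:lr}), the second factor in (\ref{eq:excess}) is at least $p^{-1/2}/K$ there, for both values of $v$. So for every $\bl z$, the two double integrals sum to at least $1/(Kp)$. By (\ref{eq:tv}), the two distributions of $\bl z$ are within $1/4$ in total variation. Hence the excess widths at $v_1$ and $v_2$ sum to at least $1/(Kp)$, for every $j$. \qed

\subsection*{Proof of Theorem \ref{thm:gap}}

Take $\sigma=1$. In the orthogonal case, averaging over the other coefficients makes $(\bl z,\bl e)$ a randomization whose distribution is free of $\theta$. The argument of Section 2 then gives $R_j^0=R_j^{\rm M}$.

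Otherwise let $\bl f=\bl G^\top\bl X_j/w_j$, so that $\|\bl f\|^2=(w_j^2\|\bl X_j\|^2-1)/w_j^4>0$ and $\mu_\gamma=\sum_i\gamma f_iz_i/(1+\gamma d_i)$. Write $v=v_\gamma$ and $\mu_\gamma=\varsigma Z$, where $\varsigma^2=\sum_i\gamma^2f_i^2/(1+\gamma d_i)^2$. Given $\bs\beta$, the variable $Z$ is normal with variance one and is independent of $x$. Marginally $Z\sim N(0,\varrho^2)$, and
\begin{equation}\label{eq:three}
1\le\varrho^2\le1+\gamma\lambda_1,\qquad v+\varsigma^2\varrho^2=\frac{\gamma}{w_j^2},\qquad v\ge1-B_\gamma\ge\frac{\gamma}{w_j^2(1+\gamma\lambda_1)} .
\end{equation}
Given $Z$, the interval that attains $R_j^{\rm M}$ uses the essentially unique most powerful test at only one value of $b$. Hence $W(v+\varsigma^2\varrho^2)>W(v)$, that is, $R_j^=<R_j^{\rm M}$.

To improve on $R_j^=$, we let the conditional level depend on $Z$. Let $r(c;\alpha')$ be the function $r$ at level $\alpha'$, and put $\kappa=v/\{2(1+v)\}$. Consider the probability under (\ref{eq:cond}) that $|x-b-c|\le r(c;\alpha')$, where $c=(b-\varsigma Z)/v$. By (\ref{eq:lr}), its derivative in $\alpha'$ is $-k(c;\alpha')$, where
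\[
k(c;\alpha')=(1+v)^{-1/2}\exp\{\kappa\,r(c;\alpha')^2-vc^2/2\}.
\]
For $\alpha'$ near $\alpha$ this function is bounded, since $r\le|c|+K$ and $\kappa<v/2$.

We claim that $Q(t)=k(-\varsigma t/v;\alpha)\,\phi(t/\varrho)/\varrho$ is not of the form $\int\phi(t-\eta)\,d\Lambda(\eta)$ for any finite measure $\Lambda$. Such a mixture extends to an entire function of order at most two. So if the claim failed, $F(c)=\exp\{\kappa\,r(c)^2\}$ would extend to such a function too. There are two cases.
\begin{itemize}
\item Suppose $F$ has no zero. By Hadamard's factorization theorem, the even function $r(c)^2$ has the form $A_0+A_1c^2$. This contradicts $r(c)-c\to z_*>0$ as $c\to\infty$.
\item Suppose $F$ has a zero, of multiplicity $d$. The function $\{\Phi(c+r)-\Phi(c-r)\}^2$ is entire and even in $r$, so it is an entire function of $(c,r^2)$. It equals $(1-\alpha)^2$ when $r^2=\kappa^{-1}\log F(c)$ for real $c$, and this identity persists under analytic continuation of $\log F$. Continue $l$ times along a loop from $c=0$ that encircles this zero and no other. We obtain
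\[
\{2\Phi(r_l)-1\}^2=(1-\alpha)^2,\qquad r_l=\{r(0)^2+2\pi\mathrm i\,dl/\kappa\}^{1/2},
\]
with the principal square root. Since $\mathrm{Re}(r_l^2)>0$, we have $|1-\Phi(r_l)|\le\int_0^\infty|\phi(r_l+t)|\,dt\le1/\mathrm{Re}(r_l)$. This tends to zero as $l\to\infty$, a contradiction.
\end{itemize}

These mixtures form a convex cone in $L^1(\mathbb R)$. The cone is closed: along an $L^1$-convergent sequence the mixing measures have bounded mass, and a vague subsequential limit represents the limiting function. By the Hahn--Banach theorem there is a bounded function $H$ with
\[
\int H(t)\phi(t-\eta)\,dt\le0\quad\text{for all }\eta,\qquad\int H(t)Q(t)\,dt>0 .
\]
By continuity, $\E\{H(Z)\,k((b-\varsigma Z)/v;\alpha)\}>0$ for all $b$ in a neighborhood of zero. Let $\psi\ge0$ be a nonzero smooth function with compact support in that neighborhood. Include $b$ in the region when
\[
|x-b-c|\le r\big(c;\ \alpha+\epsilon\psi(b)H(Z)\big),\qquad c=(b-\varsigma Z)/v .
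\]
The coverage is $1-\alpha-\epsilon\psi(\theta)\E\{H(Z)\mid\bs\beta\}\ge1-\alpha$. Since $|\partial r/\partial c|<1$ and $\partial r/\partial\alpha'$ is bounded, both ends $b+c\pm r$ are increasing in $b$ for small $\epsilon$. So the region is an interval. On the scale of $\beta_j$, its expected width equals $R_j^=$ at $\epsilon=0$, with derivative
\[
-w_j\int\psi(b)\,\E\{H(Z)\,k((b-\varsigma Z)/v;\alpha)\}\,db<0 .
\]
Hence $R_j^0<R_j^=$.

Finally, consider a sequence of designs as in the theorem. By (\ref{eq:three}) and the formula for $\|\bl f\|$, the triple $(v,\varsigma,\varrho)$ stays in a compact subset of $(0,\infty)^3$. Pass to a convergent subsequence, and choose $H$, $\psi$ and $\epsilon$ for the limiting triple. By dominated convergence, the resulting reduction in width is continuous in the triple. So is $W(v+\varsigma^2\varrho^2)-W(v)$, by (\ref{eq:psi}). Both gaps are therefore bounded away from zero. \qed

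\subsection*{Proof of Theorem \ref{thm:valid}}

An optimal procedure for given $(\tau,\sigma)$ may use all $n$ coordinates, and so may be very sensitive to errors in these values. We show that it can be imitated by a procedure that uses a bounded number of linear statistics and simulates the rest. Simulating one experiment from another, and discretizing a preliminary estimate, are devices of \citet{lecam}.

Rotate $\bl y$ to the eigenbasis of $\bl X\bl X^\top$. We observe $\bl u\sim N_n(\bs\xi,\sigma^2\bl I)$, where $\bs\xi$ ranges over the span $\mathcal M$ of the first $p$ coordinate vectors, and $\theta=\bl a^\top\bs\xi$. Marginally the $u_i$ are independent $N(0,s_i)$ variables, where $s_i=\sigma^2+\tau^2\lambda_i$ and $\lambda_i=0$ for $i>p$. For an index set $A$, let $\bl a_A$ be $\bl a$ with the entries outside $A$ set to zero. We write $R^0$ and $R^\ge$ for the benchmarks divided by $w_j$. Both are at least $\sigma W(0)$, by the one-sided Neyman--Pearson bound of Section 2.

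Fix a small $\epsilon>0$. It is enough to find, for all large $p$,
\begin{itemize}
\item a procedure with miscoverage at most $\alpha+5\epsilon$ at all parameter values, whose expected width exceeds the benchmark by at most $K\epsilon\sigma$;
\item a reserve interval with miscoverage at most $\alpha/2$ and expected width at most $K\sigma$.
\end{itemize}
Using the reserve with probability $10\epsilon/\alpha$ restores validity at a cost of $K\epsilon\sigma$, and we then let $\epsilon\to0$ slowly. By passing to subsequences, we may assume that $\nu\to\infty$ or that $\nu$ is constant. Regions are only rescaled, translated, truncated and selected below, so the proof applies equally within the class of intervals.

\medskip\noindent\emph{Case 1: $\nu\to\infty$.}
The reserve is a $t$-interval. Choose $M$ with $2\Phi(-M/2)\le\epsilon$.

\begin{lem}\label{lem:transfer}
There is a $\delta\in(0,1/4)$, depending only on $\epsilon$, with the following property. For any design, any $(\tau,\sigma)$ and any $J\subset\{1,\dots,p\}$, there is a region $C'$ based on $(u_i)_{i\in J}$ such that
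\begin{enumerate}
\item $|C'|\le2M\sigma$;
\item $\Pr(\bl a_J^\top\bs\xi\notin C'\mid\bs\xi,\sigma')\le\alpha+3\epsilon$ for all $\bs\xi$, whenever $|\log(\sigma'/\sigma)|\le2\delta$;
\item $\E|C'|\le R^0+2\epsilon\sigma$ whenever the $u_i$, $i\in J$, are independent $N(0,s_i')$ with $|\log(s_i'/s_i)|\le2\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $\sigma=1$. Let $C$ have coverage at least $1-\alpha$ at this noise level, with $\E|C|\le R^0+\epsilon$. Let $U=\{i\in J:\tau^2\lambda_i>\epsilon^{-2}\}$. For a small $\eta>0$, put $\kappa_i=\eta\lfloor\tau^2\lambda_i/\eta\rfloor$ on $J\setminus U$, and $\kappa_i=0$ elsewhere. Divide $J\setminus U$ into at most $d=1+1/(\epsilon^2\eta)$ bins according to the value of $\kappa_i$. Let $\bl P$ project onto the span of the restrictions of $\bl a$ to the bins. Then $\bl P$ commutes with $\diag(\kappa_i)$, and
\[
\bs\Gamma=\diag(\tau^2\lambda_i)-\bl P\diag(\kappa_i)
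\]
is positive semidefinite with range in $\mathcal M$. Draw $\bs\zeta\sim N(\bl 0,\bs\Gamma)$ and $\bs\varepsilon\sim N(\bl 0,\bl I)$ independently, and set
\[
\bl u^*=\bl P\bl u+\bs\zeta+(\bl I-\bl P)\bs\varepsilon,\qquad
C''=C(\bl u^*)-\bl a^\top\bs\zeta+\bl a_U^\top(\bl u-\bs\varepsilon).
\]
Let $C'=C''\cap[\bl a_J^\top\bl u-M,\bl a_J^\top\bl u+M]$. Item 1 is immediate.

Suppose first that $\sigma'=1$. Given $\bs\zeta$, we have $\bl u^*\sim N(\bl P\bs\xi+\bs\zeta,\bl I)$. Since $\bl a_J=\bl P\bl a+\bl a_U$, the event $\bl a_J^\top\bs\xi\in C''$ can be written as
\[
\bl a^\top\bl P\bs\xi+(\bl a-\bl a_U)^\top\bs\zeta+\bl a_U^\top\bl u^*-\bl a_U^\top(\bl u-\bs\xi)\in C(\bl u^*).
\]
If $\bl a_U^\top(\bl u-\bs\xi)$ is replaced by $\bl a_U^\top\bs\varepsilon$, this becomes the event $\bl a^\top(\bl P\bs\xi+\bs\zeta)\in C(\bl u^*)$, which has probability at least $1-\alpha$.

The replacement affects only the joint distribution of this scalar and $\bl u_U^*$, and both are independent of the coordinates outside $U$. Before the replacement they are independent of each other. After it they have the same marginal distributions, and their squared multiple correlation is at most $1/(1+\epsilon^{-2})$. Their mutual information is then at most $\epsilon^2/2$. By Pinsker's inequality, the probability changes by at most $\epsilon$.

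The region $C''$ depends on $\bl u$ only through $(\bl P\bl u,\bl a_U^\top\bl u)$. By (\ref{eq:tv}), passing to a general $\sigma'$ costs at most $2\delta\sqrt{d+1}$. Truncation costs at most $\epsilon$. This gives item 2 for small $\delta$.

If $\bl P\bl u$ were centered normal with covariance $\bl P+\bl P\diag(\kappa_i)$, then $\bl u^*$ would be exactly $N(\bl 0,\diag(s_i))$. Under item 3, the coordinates of $\bl P\bl u$ along the bins are independent, with variances within a factor $e^{\pm(\eta+2\delta)}$ of these values. Since $|C'|\le\min(|C(\bl u^*)|,2M)$, inequality (\ref{eq:tv}) gives
\[
\E|C'|\le R^0+\epsilon+M(\eta+2\delta)\sqrt d .
\]
Now $\eta\sqrt d\to0$ as $\eta\to0$. Choosing first $\eta$ and then $\delta$ completes the proof.
\end{proof}

Let $k=\lfloor p^{1/3}\rfloor$. We hold out a set $A$ of $k$ coordinates with $\|\bl a_A\|\le\epsilon$, and put $J=\{1,\dots,p\}\setminus A$.
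\begin{itemize}
\item For the first part of the theorem, take $A=\{1,\dots,k\}$. By (\ref{eq:cheb}), the values of $\|\bl a_A\|^2$ sum over $j$ to at most $k$. So $\|\bl a_A\|\le\epsilon$ for all but $k/\epsilon^2=o(p)$ coefficients. For these exceptions we use the $t$-interval, which affects the average ratio by $o(1)$.
\item For the second part, take the $k$ indices among the first $k^2$ with the smallest $|a_i|$. Then $\|\bl a_A\|^2\le1/k$ for every $j$, and $\lambda_{k^2}/\lambda_1$ is bounded away from zero by S.
\end{itemize}
In both cases $\max_{i\in J}\lambda_i/\lambda_A$ is bounded, where $\lambda_A=\min_{i\in A}\lambda_i$.

Let $\hat\sigma^2$ now be the usual residual variance, and let $\hat\tau^2$ be the positive part of $k^{-1}\sum_{i\in A}(u_i^2-\hat\sigma^2)/\lambda_i$. Then
\[
\E|\hat\tau^2-\tau^2|\le(\tau^2+\sigma^2/\lambda_A)\big(\sqrt{2/k}+\sqrt{2/\nu}\big).
\]
Round each nonzero estimate to the nearest integer power of $e^{\delta/2}$, and put $\hat s_i=\hat\sigma^2+\hat\tau^2\lambda_i$. The event
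\[
\mathcal G=\Big\{|\log(\hat\sigma/\sigma)|\le\delta,\ \max_{i\in J}|\log(\hat s_i/s_i)|\le\delta\Big\}
\]
has marginal probability tending to one, uniformly in $(\tau,\sigma)$ and $j$.

For each of the countably many values of $(\hat\tau,\hat\sigma)$, consider the regions based on $(u_i)_{i\in J}$ that satisfy two constraints. Their width is at most $4M\hat\sigma$, and they miss $\bl a_J^\top\bs\xi$ with probability at most $\alpha+3\epsilon$ whenever $|\log(\sigma'/\hat\sigma)|\le\delta$. The interval $\bl a_J^\top\bl u\pm M\hat\sigma$ is one such region. Among them, let $\hat C$ minimize, to within $\epsilon\hat\sigma$, the largest expected width over variances with $|\log(s_i'/\hat s_i)|\le\delta$. We report $\hat C+\bl a_A^\top\bl u$.

On $\mathcal G$, the region of Lemma \ref{lem:transfer} for the true $(\tau,\sigma)$ satisfies these constraints, and its largest expected width is at most $R^0+2\epsilon\sigma$. The estimates are independent of $(u_i)_{i\in J}$, and off $\mathcal G$ the width is at most $4M\hat\sigma$. Hence $\E|\hat C|\le R^0+K\epsilon\sigma$ for large $p$.

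For coverage, fix any $(\bs\xi,\sigma')$. For large $\nu$ we have $|\log(\hat\sigma/\sigma')|\le\delta$ with probability at least $1-\epsilon$. Condition on $(u_i)_{i\notin J}$, and let $\Delta=\bl a_A^\top(\bl u-\bs\xi)$. Coverage means that $\bl a_J^\top\bs\xi'\in\hat C$, where $\bs\xi'=\bs\xi-\Delta\,\bl a_J/\|\bl a_J\|^2$. The distributions of $(u_i)_{i\in J}$ under $\bs\xi$ and $\bs\xi'$ are within $|\Delta|/\sigma'$ in total variation, and $\E|\Delta|/\sigma'\le\epsilon$. The miscoverage is thus at most $\alpha+5\epsilon$.

\medskip\noindent\emph{Case 2: $\nu$ is constant and S holds.}
Constants may now also depend on $\nu$, $\Theta$ and the bound on $\lambda_1$. Write $\vartheta=(\tau^2,\sigma^2)$. Choose $M$ so that $2\Phi(-M/\sigma')\le\epsilon$ whenever $\sigma'^2\le\max(4,2\sup s_1)$, where the supremum is over $\Theta$ and the sequence of designs. We will choose, in this order, a small $\rho\le\epsilon$, a small $\eta$, a large integer $L>\nu$ and a small $\delta$. None of them depends on $p$ or $j$.

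Put $\lambda_i^-=\eta\lfloor\lambda_i/\eta\rfloor$ for $i\le n-L$, and bin these indices by the value of $\lambda_i^-$. Put $\lambda_i^-=\lambda_i$ for the last $L$ indices. Let $\mathcal S$ be spanned by the restrictions of $\bl a$ to the bins and by the last $L$ coordinate vectors. Then $\bl a\in\mathcal S$ and $\dim\mathcal S\le L+K/\eta$. Let $\bl P$ and $\bs\Pi$ project onto $\mathcal S$ and $\mathcal M$. These projections commute with each other and with $\bs\Sigma^-=\diag(\sigma^2+\tau^2\lambda_i^-)$. Write $\bs\Sigma=\diag(s_i)$ and $\bar s=s_{n-L}$.

Let $S^2$ be the mean square of the last $L$ coordinates of $\bl u$. For any $(\bs\xi,\sigma')$ it is stochastically at least $\sigma'^2\chi_L^2/L$. For large $L$ we therefore have $\Pr(S<\sigma'/2)\le\epsilon$. So $x\pm2z_{1-\alpha/8}S$ serves as the reserve, and $R^\ge\le K$.

We first give the analogue of Lemma \ref{lem:transfer}. Fix $\vartheta\in\Theta$. Rescaling a nearly optimal procedure gives a valid $C$ whose expected width under $N(\bl 0,(1+\rho)\bs\Sigma)$ is at most $R^\ge+K\epsilon$. For small $\eta$,
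\[
\bs\Gamma=\bs\Pi\{(1+\rho)\bs\Sigma-\bl P\bs\Sigma^-\}\succeq(1+\rho)(\bl I-\bl P)\bs\Sigma^-\succeq(1+\rho/2)\,\bar s\,(\bl I-\bl P).
\]
Draw $\bs\zeta\sim N(\bl 0,\bs\Gamma)$ and let
\[
C'=\{C(\bl P\bl u+\bs\zeta)-\bl a^\top\bs\zeta\}\cap[x-M,x+M].
\]
Suppose $\sigma'^2\le(1+\rho/2)\bar s$. Then $\bs\zeta$ is distributed as $\sigma'(\bl I-\bl P)\bs\varepsilon+\bs\zeta'$, with $\bs\varepsilon$ standard normal and $\bs\zeta'\in\mathcal M$ independent of it. Given $\bs\zeta'$, the argument of $C$ is $N(\bl P\bs\xi+\bs\zeta',\sigma'^2\bl I)$, and $\bl a^\top\bs\zeta=\bl a^\top\bs\zeta'$. So $C'$ misses $\theta$ with probability at most $\alpha+\epsilon$.

If $\bl P\bl u$ were centered normal with covariance $\bl P\bs\Sigma^-+\rho\sigma^2(\bl I-\bs\Pi)$, then $\bl P\bl u+\bs\zeta$ would be exactly $N(\bl 0,(1+\rho)\bs\Sigma)$. Apply (\ref{eq:tv}) to the coordinates of $\bl P\bl u$. Under any $\vartheta'\in\Theta$ within $2\delta$ of $\vartheta$, we obtain
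\[
\E|C'|\le R^\ge+K\epsilon+KM\big(\rho\sqrt\nu+\sqrt\eta+\delta\sqrt{L+K/\eta}\big).
\]
The choices of $\rho$, $\eta$ and $\delta$ make the last term at most $\epsilon$.

To estimate $\vartheta$, let $\tilde{\bl u}$ be the projection of $\bl u$ onto the orthogonal complement of $\mathcal S+\diag(\lambda_i)\mathcal S$. It is independent of $\bl P\bl u$, both marginally and for each $(\bs\xi,\sigma')$. Regress $\tilde u_i^2$ on $(\lambda_i,1)$, $i\le p$, by least squares. By S and Chebyshev's inequality, the same regression with $u_i^2$ is consistent for $\vartheta$, uniformly on $\Theta$. Since $\E\|\bl u-\tilde{\bl u}\|^2$ is bounded, so is the regression with $\tilde u_i^2$, uniformly in $j$. Round the estimate to a finite $\delta/2$-net of $\Theta$ to obtain $\hat\vartheta$. Let $\hat s$ be the corresponding value of $\bar s$.

Consider the regions based on $\bl P\bl u$ that have width at most $2M$, and miscoverage at most $\alpha+\epsilon$ whenever $\sigma'^2\le(1+\rho/3)\hat s$. The interval $x\pm M$ is one of them. Among them, let $\hat C$ minimize, to within $\epsilon$, the largest expected width over $\vartheta'\in\Theta$ within $\delta$ of $\hat\vartheta$. We report $\hat C$ if $S^2\le(1+\rho/6)\hat s$, and $x\pm MS$ otherwise.

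For coverage, fix $(\bs\xi,\sigma')$ and condition on $\hat\vartheta$. If $\sigma'^2\le(1+\rho/3)\hat s$, then $\hat C$ misses with probability at most $\alpha+\epsilon$. If not, then for large $L$ it is reported with probability at most $\epsilon$. The interval $x\pm MS$ misses with probability at most $2\epsilon$. The miscoverage is therefore at most $\alpha+3\epsilon$.

For width, suppose that $\|\hat\vartheta-\vartheta\|\le\delta$, which has probability tending to one. For small $\delta$,
\[
(1+\rho/3)\hat s\le(1+\rho/2)\bar s\qquad\text{and}\qquad(1+\rho/6)\hat s\ge(1+\rho/12)\bar s .
\]
By the first inequality $C'$ satisfies the constraints, so $\E|\hat C|\le R^\ge+K\epsilon+o(1)$. Marginally $\E S^2\le\bar s$ and $\Var\,S^2\le2\bar s^2/L$. By the second inequality, $x\pm MS$ is then reported with probability at most $K/(L\rho^2)+o(1)$. By the Cauchy--Schwarz inequality, it contributes at most $KM/(\rho\sqrt L)+o(1)$ to the expected width. This is below $\epsilon$ for large $L$ and $p$. \qed

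\end{document}
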